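# Global convergence of the affine scaling algorithm characterizes polyhedra among semialgebraic convex sets

Claude

*Autonomous unpublished manuscript*

We study the affine scaling algorithm defined by an arbitrary $\vartheta$-self-concordant barrier, for convex objectives with bounded level sets and step-sizes bounded away from zero. On a polyhedron, the objective values converge to the optimum if the step-sizes are at most $1/(8\sqrt\vartheta)$, and this order is sharp. For differentiable objectives and the logarithmic, volumetric or universal barrier, the bound $1/2$ suffices. No nondegeneracy condition is needed. On a non-polyhedral semialgebraic convex set, whatever the barrier, the algorithm fails for a linear program on a plane section, with arbitrarily small step-sizes taking two values. If the gradient of the barrier is also semialgebraic, every constant step-size in $(0,1)$ fails for a Euclidean projection problem on the set itself. Some hypothesis on the set is necessary: with the universal barrier, the step-size $1/2$ solves all strictly convex quadratic problems on a Baire-typical convex body.

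## 0. Introduction

The affine scaling algorithm of Dikin [3] replaces the feasible region by an inscribed ellipsoid around the current point and minimizes the objective there; see Ye [20] for the quadratic case. The ellipsoid is a ball in the Hessian metric of the logarithmic barrier, and its radius is called the step-size. The main theoretical question has been whether a step-size independent of the numerical data ensures global convergence.

Tseng and Luo [14] and Sun [13] proved convergence for degenerate linear and convex quadratic programs with very small, data-dependent step-sizes. Tsuchiya introduced the local Karmarkar potential function and obtained the step-size $1/8$, first for linear programs [15] and then for dual nondegenerate strictly convex quadratic programs [16]. Long steps were treated in [17]. Monteiro and Tsuchiya [7] removed the nondegeneracy condition for convex quadratic programs, for every fixed step-size below one.

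The algorithm makes sense on any convex set with a self-concordant barrier [10], but there it can fail. Vanderbei [19] found a semi-infinite program, and Muramatsu [8] a semidefinite program, on which it converges to a non-optimal point. Later work restored convergence by changing the step rule [11] or the ellipsoid [12]. Each of the two counterexamples concerns one region and one metric. They leave open whether the convergence theorems come from the logarithmic barrier or from polyhedrality, whether some curved regions are harmless, and whether a better barrier would repair the others.

We answer these questions for semialgebraic sets, and more generally for sets definable in an o-minimal structure. *For every self-concordant barrier, a convergence theorem of the form proved in [16], with some positive constant in place of $1/8$, holds on all affine sections of such a set if and only if the set is a polyhedron.* As in [16], the step-sizes may vary between two positive bounds. If the barrier is definable too, as the usual conic barriers are, then every constant step-size fails on the non-polyhedral set itself. On polyhedra we also obtain an absolute step-size for the volumetric and universal barriers. The latter does not depend on the inequalities used to describe the region.

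Several ideas come from earlier work. Linear convergence of the objective values goes back to [13, 14]. Section 4 adapts the local potential function of [15, 16], and our condition (A3) abstracts the block decomposition in [16, lemma 2.5]. For the logarithmic barrier and a quadratic objective, [7] is stronger than our theorem 1.3. Failure is caused by tangential steps drifting towards a curved boundary, as in [8, 19]; our task is to establish this drift without a formula for the barrier. A barrier-independent negative result of another kind, on the complexity of path following, is proved in [1].

## 1. Problem and the main results

Consider the problem $\langle\mathbf D\rangle$:

$$\text{minimize } F(x)\quad\text{subject to } x\in K. \tag{1.1}$$

We assume the following throughout.

**(A1)** $K\subset\mathbb R^n$ is closed and convex, has an interior point, and contains no line.

**(A2)** $F:\mathbb R^n\to\mathbb R$ is convex, and its level sets in $K$ are bounded.

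A *$\vartheta$-barrier* for $K$ is a convex $C^3$ function $\phi$ on $\operatorname{int}K$ that tends to infinity at the boundary and satisfies

$$|D^3\phi(x)[v,v,v]|\le2\|v\|_x^3,\qquad|\nabla\phi(x)^{\mathrm T}v|\le\sqrt\vartheta\,\|v\|_x .$$

Here $G(x)=\nabla^2\phi(x)$, $\langle u,v\rangle_x=u^{\mathrm T}G(x)v$ and $\|v\|_x^2=\langle v,v\rangle_x$. Under (A1), $G(x)$ is positive definite and $\vartheta\ge1$. We write $\|\cdot\|_x^*$ for the dual norm and $|\cdot|$ for the Euclidean norm.

A *run* of the algorithm starts at $x^0\in\operatorname{int}K$ and takes as $x^{k+1}$ any solution of

$$\text{minimize } F(x)\quad\text{subject to }\|x-x^k\|_{x^k}\le\mu_k, \tag{1.2}$$

where $0<\mu_{\min}\le\mu_k\le\mu_{\max}<1$. The run *succeeds* if $F(x^k)\to\min_KF$. Then all its accumulation points are optimal, and it converges if the optimal solution is unique. The run *jams* if it converges to a non-optimal boundary point.

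A *section* of $K$ is its intersection with an affine subspace that meets $\operatorname{int}K$. It carries the restriction of $\phi$, which is again a $\vartheta$-barrier. Taking a section amounts to adding linear equations to (1.1).

Sets and maps are called *tame* if they are definable in a common o-minimal structure on the real field [4]. Semialgebraic sets and maps are tame, and one may also allow $\exp$ and $\log$ in their description.

**THEOREM 1.1**

Let $\phi$ be any $\vartheta$-barrier for $K$.

(I) If $K$ is a polyhedron and $\mu_{\max}\le1/(8\sqrt\vartheta)$, then every run succeeds, on $K$ and on each of its sections.

(II) If $K$ is tame and is not a polyhedron, there are a two-dimensional section and a linear objective, satisfying (A2) on it, with the following property. For every $\bar\mu>0$ there are $0<\mu_{\min}<\mu_{\max}\le\bar\mu$ and a nonempty open set of starting points in the section, from each of which some run with $\mu_k\in\{\mu_{\min},\mu_{\max}\}$ jams.

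Proposition 3.2 shows that the order $1/\sqrt\vartheta$ in (I) is best possible. For tame barriers, neither a section nor a special choice of step-sizes is needed in (II).

**THEOREM 1.2**

Suppose that $K$ and $\nabla\phi$ are tame and that $K$ is not a polyhedron. Then there is $q\in\mathbb R^n$ such that, for $F(x)=\frac12|x-q|^2$ and any $0<\mu_{\min}\le\mu_{\max}<1$, every run from some nonempty open set of starting points jams. The same holds for a linear objective, satisfying (A2), on a two-dimensional section.

This covers, for example, every non-polyhedral set satisfying (A1) that is given by a strictly feasible linear matrix inequality, with the log-determinant barrier.

To obtain an absolute step-size on polyhedra we need a condition on the barrier. Let

$$K=\{x:\ \xi(x)=A^{\mathrm T}x-b\ge0\},\qquad A=(a_1,\dots,a_m),\quad a_i\ne0. \tag{1.3}$$

For an index set $E$, put $N_E=\operatorname{span}\{a_i:i\in E\}$ and $C_E=\operatorname{Im}(A_E^{\mathrm T})\cap\mathbb R_+^E$. A bounded sequence of interior points *separates* $E\neq\emptyset$ if $\xi_E\to0$ and $\xi_i/\xi_l\to0$ for all $i\in E$, $l\notin E$. If such a sequence exists, then $b_E\in\operatorname{Im}(A_E^{\mathrm T})$, so $\xi_E$ maps $\operatorname{int}K$ into the relative interior of the cone $C_E$. A barrier $\chi$ for a cone is *logarithmically homogeneous* if $\chi(s\zeta)=\chi(\zeta)-\theta\log s$ for some $\theta$ and all $s>0$.

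**(A3)** For each $E$ separated by some sequence, $C_E$ has a logarithmically homogeneous barrier $\phi_E$ such that $\psi_E=\phi-\phi_E\circ\xi_E$ satisfies
$$\psi_E(x^j+v^j)-\psi_E(x^j)\to0$$
whenever $\{x^j\}$ separates $E$, $v^j\in N_E$ and $\|v^j\|_{x^j}\le1/2$.

Lemma 4.1 verifies (A3) for three barriers:

- the logarithmic barrier $-\sum_i\log\xi_i$;
- the volumetric barrier $\frac\gamma2\log\det\sum_ia_ia_i^{\mathrm T}/\xi_i^2$, where $\gamma=O(\sqrt m)$ is large enough to give self-concordance for all systems of at most $m$ inequalities [10, 18];
- the universal barrier $\log\operatorname{vol}(K-x)^\circ$, where $^\circ$ denotes the polar set. This is an $n$-barrier for every $K$ satisfying (A1) [6].

**THEOREM 1.3**

Let $K$ be a polyhedron, let $\phi$ satisfy (A3), and let $F$ be differentiable. Then every run with $\mu_{\max}\le1/2$ succeeds.

**COROLLARY 1.4**

Use the universal barrier and a constant step-size $\mu\in(0,1/2]$. Call $K$ *good* if every run succeeds for every strictly convex quadratic objective.

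(I) A semialgebraic $K$ is good if and only if it is a polyhedron.

(II) Among the convex bodies in $\mathbb R^n$, with the Hausdorff metric, the good ones contain a dense $G_\delta$ set. In particular, for $n\ge2$ some strictly convex bodies with $C^1$ boundary are good.

## 2. Preliminaries

The symbols $c,C$ denote positive constants that may change from line to line. We write $\alpha\lesssim\beta$ for $\alpha\le C\beta$, and $\alpha\asymp\beta$ when also $\beta\lesssim\alpha$. A superscript $+$ marks a value after one iteration.

We use the following standard facts [9, chapter 5; 10, chapter 2]. If $r=\|d\|_x<1$, then $x+d\in\operatorname{int}K$ and

$$(1-r)\|v\|_x\le\|v\|_{x+d}\le\|v\|_x/(1-r), \tag{2.1}$$

$$\|\nabla\phi(x+d)-\nabla\phi(x)-G(x)d\|_x^*\le r^2/(1-r), \tag{2.2}$$

$$\phi(x+d)\le\phi(x)+\nabla\phi(x)^{\mathrm T}d+\omega(r),\qquad\omega(r)=-r-\log(1-r). \tag{2.3}$$

Also $|D^3\phi(x)[u,v,w]|\le2\|u\|_x\|v\|_x\|w\|_x$. For $y\in K$ and $y\in\operatorname{int}K$, respectively,

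$$\nabla\phi(x)^{\mathrm T}(y-x)\le\vartheta,\qquad(\nabla\phi(y)-\nabla\phi(x))^{\mathrm T}(y-x)\ge\frac{\|y-x\|_x^2}{1+\|y-x\|_x}. \tag{2.4}$$

Finally, $\|v\|_x\le-\nabla\phi(x)^{\mathrm T}v$ for every recession direction $v$ of $K$.

Put

$$\kappa=2\vartheta+2,\qquad W(x,y)=\kappa+\nabla\phi(x)^{\mathrm T}(x-y).$$

**LEMMA 2.1**

For $x\in\operatorname{int}K$ and $y\in K$ we have $\|y-x\|_x\le W(x,y)$. If $x\pm v\in K$, then $\|v\|_x\le\kappa$.

*Proof*

Let $r=\|y-x\|_x$ and $x'=(x+y)/2$. By (2.4),
$$r-2\le\frac{r^2}{2+r}\le(\nabla\phi(x')-\nabla\phi(x))^{\mathrm T}(y-x)\le2\vartheta+\nabla\phi(x)^{\mathrm T}(x-y).$$
For the second assertion, average the bounds for $y=x\pm v$. □

For the polyhedron (1.3) it follows that

$$\max_i\frac{|a_i^{\mathrm T}v|}{\xi_i(x)}\le\|v\|_x\le\kappa\max_i\frac{|a_i^{\mathrm T}v|}{\xi_i(x)}. \tag{2.5}$$

By optimality in (1.2), there is a subgradient $g^k\in\partial F(x^{k+1})$ such that $x^{k+1}$ minimizes $g^{k\mathrm T}x$ on the ellipsoid. If $g^k=0$, the run succeeds. Otherwise $d^k=x^{k+1}-x^k$ satisfies

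$$G(x^k)d^k=-t_kg^k,\qquad t_k=\frac{\mu_k}{\|g^k\|^*_{x^k}},\qquad F(x^k)-F(x^{k+1})\ge\mu_k\|g^k\|_{x^k}^*=\frac{\mu_k^2}{t_k}. \tag{2.6}$$

In sections 3 and 4 we may assume that all $g^k$ are nonzero. We write $F_\infty=\lim F(x^k)$ and $\Delta_k=F(x^k)-F_\infty>0$. The set $\Omega$ of accumulation points is nonempty and compact by (A2), and $F=F_\infty$ on $\Omega$.

## 3. Convergence on polyhedra for an arbitrary barrier

In the proof of theorem 1.1(I), polyhedrality enters only through the next lemma.

**LEMMA 3.1**

Let $K$ be a polyhedron. For all large $k$,

$$\min_{\bar x\in\Omega}W(x^k,\bar x)\le3\vartheta+2, \tag{3.1}$$

$$\Delta_{k+1}\le\Big(1-\frac{\mu_{\min}}\kappa\Big)\Delta_k,\qquad\frac{\Delta_{k+1}}{\kappa+1}\le\|g^k\|_{x^k}^*\le\frac{\Delta_k}{\mu_{\min}}. \tag{3.2}$$

*Proof*

Each $\bar x\in\Omega$ has an open neighbourhood in which every $x\in K$ satisfies $2\xi(x)\ge\xi(\bar x)$, that is, $2x-\bar x\in K$. For large $k$, the point $x^k$ lies in one of these neighbourhoods. Then (2.4) with $y=2x^k-\bar x$ gives (3.1).

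Lemma 2.1 gives $\|x^k-\bar x\|_{x^k}\le\kappa$. Hence $x^k+(\mu_k/\kappa)(\bar x-x^k)$ is feasible for (1.2), and convexity yields the first inequality in (3.2). The other two follow from $\Delta_{k+1}\le g^{k\mathrm T}(x^{k+1}-\bar x)$ and (2.6). □

*Proof of theorem 1.1(I)*

Sections of polyhedra are polyhedra, so it suffices to treat $K$. Put $\tau_k=\mu_k/\sqrt\vartheta$ and $T_k=\sum_{j<k}\tau_j$. The bound on the step-size gives $\mu_k^2/(1-\mu_k)\le\tau_k/7$. For $y\in K$,
$$W(x^+,y)-W(x,y)=(\nabla\phi(x^+)-\nabla\phi(x))^{\mathrm T}(x^+-y)+\nabla\phi(x)^{\mathrm T}d .$$
We have $\|x^+-y\|_x\le W(x,y)+1$ and $g^{\mathrm T}(x^+-y)\ge F(x^+)-F(y)$. So (2.2) and (2.6) give

$$W(x^{k+1},y)\le W(x^k,y)+\frac{\tau_k}7\big(W(x^k,y)+1\big)+\vartheta\tau_k-t_k\big(F(x^{k+1})-F(y)\big). \tag{3.3}$$

We apply this inequality twice.

First let $w_k\ge0$ be the minimum in (3.1), and let $y$ attain it. For large $k$ we obtain
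$$w_{k+1}\le w_k+2\vartheta\tau_k-t_k\Delta_{k+1}.$$
Put $R_k=\Delta_k/\Delta_{k+1}-1$. By (2.6), $t_k\Delta_{k+1}\ge\vartheta\tau_k^2/R_k$. Moreover,
$$\tau_k^2/R_k\ge4\tau_k-8\log(1+R_k).$$
For $R_k\le1$ this follows from $(\tau_k-2R_k)^2\ge0$ and $R_k\le2\log(1+R_k)$. For $R_k>1$ the right side is negative. Consequently
$$w_{k+1}\le w_k-2\vartheta\tau_k+8\vartheta\log(\Delta_k/\Delta_{k+1}),$$
and summation gives $\Delta_k\lesssim e^{-T_k/4}$.

Next let $y$ be optimal. By (3.3), the quantity $W(x^k,y)+1+7\vartheta$ grows by a factor of at most $1+\tau_k/7$ in step $k$. Hence
$$F_\infty-F(y)\le g^{k\mathrm T}(x^{k+1}-y)\le\frac{\Delta_k}{\mu_{\min}}\big(W(x^k,y)+1\big)\lesssim e^{-T_k/4+T_k/7}\to0 .\qquad\square$$

**PROPOSITION 3.2**

There is an absolute constant $C$ with the following property. For each $\mu\in(0,1/2]$, the polyhedron $\{x_1\ge0,\ 0\le x_2\le1\}$ has a barrier with $\vartheta\le C/\mu^2$ for which a run with $F(x)=x_1-x_2$ and constant step-size $\mu$ jams.

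*Proof*

Let $M=C_0/\mu^2$ with $C_0$ large, and put
$$\phi_0=-M\log x_1-4\log x_2-4\log(1-x_2),\qquad x^k=\frac1M\Big(1-\frac{\mu}{\sqrt{M-6}}\Big)^k\binom{M-5}{1}.$$
With $X_k=\operatorname{diag}(x^k)$, define
$$G_k=X_k^{-1}\begin{pmatrix}M&-5\\-5&4\end{pmatrix}X_k^{-1}.$$
Then $G_kx^k$ is a positive multiple of $\nabla F$, and $x^{k\mathrm T}G_kx^k=M-6$. So $\{x^k\}$ is a run for any barrier whose Hessian at $x^k$ is $G_k$ for all $k$. It converges to $(0,0)$, whereas the optimal solution is $(0,1)$.

We construct such a barrier, measuring everything in the local norms of $\phi_0$. The form $B_k=G_k-\nabla^2\phi_0(x^k)$ has norm $O(M^{-1/2})$. Fix a smooth function $\chi$ that equals $1$ near $0$ and vanishes on $[1/64,\infty)$, and set
$$\phi(x)=\phi_0(x)+\sum_k\tfrac12(x-x^k)^{\mathrm T}B_k(x-x^k)\,\chi\big(\|x-x^k\|^2_{x^k}/\mu^2\big).$$
On the support of the $k$th term, $|x_1/x_1^k-1|\le\mu/(8\sqrt M)$, so the supports are disjoint. The sum and its first three derivatives are therefore $O(1/(\mu\sqrt M))=O(C_0^{-1/2})$. Since $|D^3\phi_0[v,v,v]|\le\|v\|^3$ and $\|\nabla\phi_0\|^*\le\sqrt{M+8}$, the function $\phi$ is a $2M$-barrier for large $C_0$. □

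## 4. Convergence on polyhedra with the step-size 1/2

In this section $K$ is given by (1.3). Since $A_E^{\mathrm T}$ is injective on $N_E$, (2.5) gives

$$|v|\lesssim|\xi_E(x)|\,\|v\|_x\qquad(v\in N_E). \tag{4.1}$$

**LEMMA 4.1**

The logarithmic, volumetric and universal barriers satisfy (A3).

*Proof*

By (4.1), the displacement in (A3) multiplies each $\xi_l$, $l\notin E$, by $1+o(1)$. This settles the logarithmic barrier, with $\phi_E(\zeta)=-\sum_{i\in E}\log\zeta_i$.

The other two barriers are constant multiples of $\log V(u)$, where $u_i=a_i/\xi_i$ and
$$V(u)=\det\Big(\sum_iu_iu_i^{\mathrm T}\Big)^{1/2}\quad\text{or}\quad V(u)=\operatorname{vol}\operatorname{conv}\{0,u_1,\dots,u_m\}.$$
In both cases $V$ is continuous, is positive on spanning families, and satisfies $V(Tu)=|\det T|\,V(u)$. If a family consists of two parts in complementary orthogonal subspaces, then $V$ is a dimensional constant times the product of the values for the two parts in their subspaces.

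Let $\pi$ be the orthogonal projection onto $N_E^\perp$. At each point of a sequence separating $E$, choose an invertible $T$ preserving $N_E$ and $N_E^\perp$ such that
$$\sum_{i\in E}(Tu_i)(Tu_i)^{\mathrm T}+\sum_{l\notin E}(T\pi u_l)(T\pi u_l)^{\mathrm T}=I.$$
These normalized families lie in a compact set of spanning families. For $l\notin E$, write $(I-\pi)a_l=\sum_{i\in E}\beta_{li}a_i$. Then
$$T(I-\pi)u_l=\sum_{i\in E}\beta_{li}\frac{\xi_i}{\xi_l}\,Tu_i\to0 .$$
By uniform continuity,
$$\log V(u)=\log V(u_E)+\log V(\pi u_{E^c})+\text{const}+o(1).$$
After multiplication by the constant factor, the first term is the barrier of the same type for $C_E$, and it is logarithmically homogeneous. By the same compactness, the second term changes by $o(1)$ when each $u_l$ is multiplied by $1+o(1)$. Since $\{x^j+v^j\}$ also separates $E$, this proves (A3). □

**LEMMA 4.2**

Assume (A3). Along a sequence separating $E$,
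$$v^{\mathrm T}\nabla^2\psi_E(x)w=o(1)\|v\|_x\|w\|_x$$
uniformly for $v\in N_E$ and $w\in\mathbb R^n$. In particular, $\langle v,w\rangle_x=o(1)\|v\|_x\|w\|_x$ if $w\in N_E^\perp$.

*Proof*

Let $v,w$ have unit local norm, and fix $0<\tau\le1/4$. The points $x+\tau w$ also separate $E$. Applying (A3) at $x$ and at $x+\tau w$ gives
$$\psi_E(x+\tau v+\tau w)-\psi_E(x+\tau w)-\psi_E(x+\tau v)+\psi_E(x)\to0 .$$
By (2.5), applied to $\phi$ and to $\phi_E$, the $\phi_E$-norm of $A_E^{\mathrm T}u$ is at most $C\|u\|_x$ for every $u$. Thus the third derivatives of $\psi_E$ are bounded in the local norm. The displayed difference therefore equals $\tau^2v^{\mathrm T}\nabla^2\psi_E(x)w+O(\tau^3)$. Pass to the limit along the sequence, and then let $\tau\to0$. The last assertion holds because $A_E^{\mathrm T}w=0$ on $N_E^\perp$. □

The next lemma is the counterpart of [16, lemma 4.1] for a general homogeneous barrier.

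**LEMMA 4.3**

Let $\chi$ be a logarithmically homogeneous barrier of degree $\theta$ for a cone satisfying (A1). Let $\eta$ be a linear form that is negative at some point of the cone, and put
$$f(\zeta)=\theta\log(\eta^{\mathrm T}\zeta)+\chi(\zeta),\qquad e=\nabla^2\chi(\zeta)^{-1}\eta/\|\eta\|_\zeta^*.$$
If $0<\lambda\le1/2$, $\eta^{\mathrm T}\zeta>0$ and $\eta^{\mathrm T}(\zeta-\lambda e)>0$, then
$$f(\zeta-\lambda e)-f(\zeta)\le-\lambda/(3\sqrt\theta).$$

*Proof*

All norms and inner products are those of $\chi$ at $\zeta$. Homogeneity gives $\nabla^2\chi(\zeta)\zeta=-\nabla\chi(\zeta)$ and $\|\zeta\|^2=\theta$. Put $s=\langle e,\zeta\rangle>0$, and take $u$ in the cone with $\langle e,u\rangle<0$. Since $u$ is a recession direction,
$$\|u\|\le\langle\zeta,u\rangle\le\langle\zeta-se,u\rangle\le\sqrt{\theta-s^2}\,\|u\|.$$
Hence $s^2\le\theta-1$, and $\beta=(1-s^2/\theta)^{1/2}\ge\theta^{-1/2}$.

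Write $-\lambda e=-a\zeta+v$ with $\langle v,\zeta\rangle=0$. Then
$$a=\lambda s/\theta\le1/4,\qquad\|v\|=\lambda\beta,\qquad\langle e,v\rangle=-\lambda\beta^2.$$
The number $r=\lambda\beta/(1-a)$ lies in $[\lambda/\sqrt\theta,\,2/3]$. As $f$ is constant on rays, $f(\zeta-\lambda e)=f(\zeta+v/(1-a))$. By (2.3),
$$f(\zeta-\lambda e)-f(\zeta)\le\theta\log(1-r\beta/s)+\omega(r)\le-r+\omega(r)\le-r/3 .$$
Here we used $\theta\beta\ge\sqrt\theta\ge s$, and $\omega(r)\le2r/3$ on $[0,2/3]$. □

Without dual nondegeneracy, the face on which to use this lemma need not be the smallest face containing a limit point. We find it by comparing the slacks with $\Delta_k$.

*Proof of theorem 1.3*

Suppose that $F(y)<F_\infty$ for some $y\in K$. By (2.5), one step multiplies each slack by a factor in $[1/2,3/2]$. Put $\rho=1-\mu_{\min}/\kappa<1$. We reach a contradiction through six observations.

**(1)** *The gradients $g^k$ converge to a vector $g^*$, and $g^{*\mathrm T}(y-\bar x)<0$ for all $\bar x\in\Omega$.*

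Let $(x^k,x^{k+1})\to(\bar x,\bar x')$ along a subsequence. The two limits have the same set $E$ of active constraints. For $w\in N_E^\perp$, the norms $\|w\|_{x^k}$ are bounded along the subsequence. Since $\|g^k\|_{x^k}^*\to0$, we get $\nabla F(\bar x')^{\mathrm T}w=0$. So $\bar x'$ minimizes $F$ on $\{\xi_E=0\}$. So does $\bar x$, because the values are equal.

Any two minimizers $\bar x,\bar x'$ on an affine subspace have the same gradient, since both are global minimizers of $F(x)-\nabla F(\bar x)^{\mathrm T}x$. Thus $\{\nabla F(x^k)\}$ has finitely many accumulation points, and its successive differences tend to zero. It therefore converges. The inequality follows from convexity.

**(2)** *Define*
$$\sigma_k=\min_{J:\ g^*\in N_J}\ \max_{j\in J}\xi_j(x^k).$$
*Then $\sigma_{k+1}\ge\sigma_k/2$ and $\sigma_k\lesssim\|g^k\|^*_{x^k}\lesssim\Delta_k$.*

The first inequality is clear. For each index set $I$ with $g^*\notin N_I$, fix $w_I\in N_I^\perp$ with $g^{*\mathrm T}w_I=1$. The set $I=\{i:\xi_i(x^k)<\sigma_k\}$ is of this kind, and (2.5) gives

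$$\|w_I\|_{x^k}\lesssim1/\sigma_k. \tag{4.2}$$

Since $g^{k\mathrm T}w_I\to1$, the claim follows from (3.2).

**(3)** *Suppose that, along a subsequence, $\xi_i\to0$ and one of the following holds:*

*(a) $t_k\xi_i\to0$;*

*(b) $\xi_i/\sigma_k\to\infty$ and $t_k\xi_i|g^k-g^*|\to0$.*

*Then $\xi_i^+/\xi_i\to1$ along that subsequence.*

It suffices to consider further subsequences on which all ratios $\xi_j/\xi_i$ and $\xi_j/\sigma_k$ converge in $[0,\infty]$. Let $E=\{j:\xi_j=O(\xi_i)\}$. Let $J=\emptyset$ in case (a), and $J=\{j:\xi_j=O(\sigma_k)\}$ in case (b). Then $J\subset E$, and the subsequence separates $E$. In case (b) it also separates $J$, and $g^*\in N_J$. Decompose
$$d^k=v+v'+w,\qquad v\in N_J,\quad v'\in N_E\cap N_J^\perp,\quad w\in N_E^\perp .$$
By lemma 4.2 the three terms are asymptotically orthogonal in the local inner product. So their local norms are bounded, and
$$\|v'\|_x^2=\langle d^k,v'\rangle_x+o(1)=-t_kg^{k\mathrm T}v'+o(1).$$
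By (4.1), $|v'|\lesssim\xi_i$. In case (b) we also have $g^{*\mathrm T}v'=0$. In either case it follows that $\|v'\|_x\to0$, so $a_i^{\mathrm T}v'=o(\xi_i)$.

Finally, $a_i^{\mathrm T}w=0$. In case (a) $v=0$, and in case (b) $|v|\lesssim\sigma_k=o(\xi_i)$. Thus $a_i^{\mathrm T}d^k=o(\xi_i)$.

**(4)** *We have $\sigma_k\asymp\Delta_k\asymp\Delta_{k+1}\asymp1/t_k$.*

Put $r_k=\sigma_k/\Delta_{k+1}$. Then $r_{k+1}\ge r_k/2$, and $t_k\sigma_k\lesssim r_k$ by (3.2). Consider a subsequence on which $r_k\to0$. By (3a), the slacks not exceeding $2\sigma_k$ change by factors $1+o(1)$. The other slacks remain at least $\sigma_k$. Hence $\sigma_{k+1}\ge(1-o(1))\sigma_k$, and $r_{k+1}\ge(1-o(1))r_k/\rho$.

Thus $r_{k+1}\ge r_k$ whenever $k$ is large and $r_k$ is small enough. It follows that $\inf r_k>0$, so $\Delta_{k+1}\lesssim\sigma_k\le2\sigma_{k+1}$. Together with (2) and (3.2), this proves the claim.

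**(5)** *For each $i$, the sequence $s_k=\xi_i(x^k)/\Delta_k$ is bounded or tends to infinity.*

We have $s_{k+1}\ge s_k/2$. If the claim fails, then for every large integer $M$ there are infinitely many $k$ with $s_{k+1}<M\le s_k\le2M$. Choose such indices $k=k(M)$, increasing with $M$, so that $\Delta_k+|g^k-g^*|\le M^{-2}$. By (4), observation (3b) applies to this subsequence. It gives $s_{k+1}\ge(1-o(1))s_k/\rho>s_k$, a contradiction.

**(6)** *A local Karmarkar potential function is bounded below and tends to $-\infty$.*

Let $E=\{i:\xi_i(x^k)=O(\Delta_k)\}$. By (4) and (5), $g^*\in N_E$ and the whole sequence separates $E$. Write $g^*=A_E\eta$, and put
$$\zeta^k=\xi_E(x^k),\qquad\ell_k=\eta^{\mathrm T}\zeta^k.$$
Regard $\eta$ as a linear form on $\operatorname{Im}(A_E^{\mathrm T})$. It is negative at $\xi_E(y)\in C_E$ by (1), since $\xi_E$ vanishes on $\Omega$. Let $f$ and $e^k$ be as in lemma 4.3 for $\chi=\phi_E$ at $\zeta^k$.

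For $v\in N_E$, lemma 4.2 gives $\|A_E^{\mathrm T}v\|_{\zeta^k}=(1+o(1))\|v\|_{x^k}$ and
$$\langle A_E^{\mathrm T}d^k,A_E^{\mathrm T}v\rangle_{\zeta^k}=\langle d^k,v\rangle_{x^k}+o(1)\|v\|_{x^k}=-t_k\eta^{\mathrm T}A_E^{\mathrm T}v+o(1)\|v\|_{x^k}.$$
The last equality uses $g^k\to g^*$ and $t_k|v|\lesssim\|v\|_{x^k}$, which follows from (4.1) and (4). Therefore $t_k\|\eta\|^*_{\zeta^k}\le1/2+o(1)$, and

$$\|\zeta^{k+1}-(\zeta^k-\lambda_ke^k)\|_{\zeta^k}\to0,\qquad\lambda_k=\min\{t_k\|\eta\|^*_{\zeta^k},\,1/2\}. \tag{4.3}$$

Testing $\eta$ on $A_E^{\mathrm T}w_I$, with $w_I$ from (4.2), gives $\|\eta\|^*_{\zeta^k}\gtrsim\sigma_k$. Hence $\|\eta\|^*_{\zeta^k}\asymp\Delta_k$, and $\lambda_k\ge\lambda_0>0$ for large $k$. By (4.3),
$$\ell_k-\ell_{k+1}=(\lambda_k+o(1))\|\eta\|^*_{\zeta^k}\gtrsim\Delta_k .$$
Since $\ell_k\to0$, it follows that $\ell_k\gtrsim\Delta_k\gtrsim|\zeta^k|$. So $\zeta^k/\ell_k$ is bounded, and $f(\zeta^k)=\phi_E(\zeta^k/\ell_k)$ is bounded below by convexity.

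On the other hand, (4.3) and $\ell_{k+1}\gtrsim\Delta_k$ show that
$$\eta^{\mathrm T}(\zeta^k-\lambda_ke^k)=(1+o(1))\ell_{k+1}>0.$$
By (4.3), (2.1) and the bound $\sqrt\theta$ on the local norm of $\nabla\phi_E$, the values of $\phi_E$ at $\zeta^{k+1}$ and $\zeta^k-\lambda_ke^k$ differ by $o(1)$. Lemma 4.3 now gives
$$f(\zeta^{k+1})-f(\zeta^k)\le-\lambda_0/(3\sqrt\theta)+o(1).$$
Thus $f(\zeta^k)\to-\infty$, which is the desired contradiction. □

## 5. Failure on non-polyhedral regions

We first find a curved piece of the boundary and determine the metric of an arbitrary barrier near it.

**LEMMA 5.1**

Let $K$ be tame and not a polyhedron. In suitable orthonormal coordinates $x=(p,z)\in\mathbb R^{n-1}\times\mathbb R$, centred at a boundary point, $K$ agrees near the origin with $\{z\ge h(p)\}$. Here $h$ is tame, convex and $C^4$, and $\nabla^2h$ has constant positive rank.

*Proof*

By cell decomposition [4, chapter 7], finitely many connected $C^4$ hypersurfaces, each open in $\partial K$, have dense union in $\partial K$. Suppose that the second fundamental form vanishes on all of them. Then $\partial K$ lies in finitely many supporting hyperplanes. The interior of the polyhedron they define contains $\operatorname{int}K$ and misses $\partial K$. So that polyhedron equals $K$, a contradiction.

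Choose a hypersurface on which the form does not vanish identically, and a point where its rank is largest. The rank is constant near that point. □

In these coordinates, let $e_z$ be the last unit vector and put
$$\delta(x)=z-h(p),\qquad Y(x)=-\partial\phi(x)/\partial z.$$
For $d=(w,d_z)$, put
$$\delta'(d)=d_z-\nabla h(p)^{\mathrm T}w,\qquad\Lambda(d)=w^{\mathrm T}\nabla^2h(p)w .$$

**LEMMA 5.2**

For any barrier and all interior points $x$ near the origin,

$$\delta(x+d)=\delta+\delta'(d)-\tfrac12(1+O(|d|))\Lambda(d)\quad\text{for small }d, \tag{5.1}$$

$$\|d\|_x^2\asymp\frac{\delta'(d)^2}{\delta^2}+\frac{\Lambda(d)}\delta+|d|^2\quad\text{for all }d,\qquad Y\asymp\|e_z\|_x\asymp\frac1\delta. \tag{5.2}$$

*Proof*

If $v\in\ker\nabla^2h(p)$, the nonnegative function $p'\mapsto v^{\mathrm T}\nabla^2h(p')v$ vanishes at $p$. So does its gradient. By polarization,

$$D^3h(p)[v,v',\cdot]=0\qquad(v,v'\in\ker\nabla^2h(p)). \tag{5.3}$$

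Split $w$ into its component in the kernel and the orthogonal component $w'$. Constant rank gives $|w'|^2\asymp w^{\mathrm T}\nabla^2h(p)w$. Hence (5.3) implies
$$|D^3h(p)[w,w,w]|\lesssim|w|\,w^{\mathrm T}\nabla^2h(p)w.$$
By Gronwall's inequality, $w^{\mathrm T}\nabla^2h\,w$ changes by a factor $e^{O(|w|)}$ on $[p,p+w]$. This proves (5.1).

If the three-term expression in (5.2) is below a small constant, then $x\pm d\in K$ by (5.1), so $\|d\|_x\le\kappa$. Conversely, let $\|d\|_x\le1$. Then $x\pm d\in K$, and $|d|\le C$ because $K$ contains no line. Apply (5.1) to $\pm\tau d$ with a small fixed $\tau$. Since $\delta(x\pm\tau d)\ge0$, we get $|\delta'(d)|+\Lambda(d)\lesssim\delta$. Homogeneity gives the norm estimate, and with it $\|e_z\|_x\asymp1/\delta$.

Finally, (2.4) at $y=x-\delta e_z$ gives $\delta Y\le\vartheta$. Lemma 2.1 at $y=x+\tau e_z$ gives $Y\ge\|e_z\|_x-\kappa/\tau$. □

**LEMMA 5.3**

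A tame non-polyhedral $K$ has a non-polyhedral two-dimensional section. For a planar set as in lemma 5.1, some linear function satisfies (A2) and is nonconstant on the tangent line at the origin.

*Proof*

Take the plane spanned by $e_z$ and $(w,0)$, where $w^{\mathrm T}\nabla^2h(0)w>0$. The boundary of this section contains an arc of positive curvature.

In the planar case, the supporting linear function at the origin has the origin as its only minimizer. It is therefore positive on all nonzero recession directions. All nearby linear functions share this property and so satisfy (A2). Choose one that is not proportional to it. □

### 5.1. Tame barriers

*Proof of theorem 1.2*

We first choose the origin so that $\alpha=\delta Y$ has a limit there. By (5.2), $\alpha$ is a continuous tame function of $(p,\delta)$ lying between two positive constants. Its graph has dimension $n$. The closure of the graph adds a set of dimension at most $n-1$ [4, chapter 4]. The cluster values of $\alpha$ at $(p,0)$ form an interval. If this interval had positive length for every $p$, the added set would have dimension $n$. So $\alpha$ has a positive limit at some boundary point, and we translate that point to the origin.

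Let $\Pi(p)$ be the orthogonal projection onto the space of flat directions
$$\{(v,\nabla h(p)^{\mathrm T}v):\ v\in\ker\nabla^2h(p)\}.$$
It is $C^2$ in $p$, because the rank is constant. Its derivative in any direction $v\in\ker\nabla^2h(p)$ vanishes. To see this, let $P$ be the orthogonal projection onto that kernel. Differentiating $\nabla^2h\,P=0$ and using (5.3) gives $(I-P)DP[v]=0$. Since $DP[v]$ is symmetric and $P\,DP[v]\,P=0$, we get $DP[v]=0$. The derivative of $\nabla h$ in the direction $v$ is also zero, and $\Pi$ is a smooth function of $(P,\nabla h)$.

It follows from (5.2) that a step $d$ satisfies

$$|(I-\Pi)d|\lesssim\sqrt\delta,\qquad|\Pi^+-\Pi|\lesssim\sqrt\delta+|d|^2, \tag{5.4}$$

the second estimate being for small $d$.

Let $q\ne0$ be a tangent vector at the origin with $\Pi(0)q=0$. Put $F(x)=\frac12|x-q|^2$ and $B(x)=|\Pi(p)(x-q)|$. The origin is not optimal, because $\nabla F(0)=-q$ is tangent to the boundary. Also $q\notin\operatorname{int}K$, so $g=x^+-q\ne0$ and (2.6) applies.

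The following observations concern one step from $x$. They hold as $x\to0$, uniformly in $\mu\in[\mu_{\min},\mu_{\max}]$.

**(1)** *We have $|d|\to0$.*

From $F(x^+)\le F(x)$ and (5.4),
$$\tfrac12|d|^2\le(q-x)^{\mathrm T}d\le B|d|+C\sqrt\delta.$$
Both $B$ and $\delta$ tend to zero.

**(2)** *We have $\|g\|_x^*\asymp\sqrt\delta$ and $|\Pi g|\lesssim\sqrt\delta$.*

Write $q=(w,q_z)$ and $u=(w,\nabla h(p)^{\mathrm T}w)$. Then $\|u\|_x\lesssim\delta^{-1/2}$, and $g^{\mathrm T}u$ has a nonzero limit. Hence $\|g\|_x^*\gtrsim\sqrt\delta$.

On flat directions the local norm is comparable to the Euclidean norm, so $|\Pi g|\lesssim\|g\|_x^*$. The upper bound now follows from
$$\mu\|g\|_x^*=-g^{\mathrm T}d\le|\Pi g|\,|d|+C\sqrt\delta\le o(1)\|g\|_x^*+C\sqrt\delta .$$

**(3)** *We have $\delta'(d)=o(\delta)$.*

Consider $L(\tau)=\log\alpha(x+\tau d)$ on $[0,1]$. Its oscillation tends to zero, by (1) and the choice of the origin. By (2.1) and (5.2), $\delta$ and $Y$ change by bounded factors along the segment. The first two $\tau$-derivatives of $\delta$ are $O(\delta)$. Those of $Y$ are $-\langle e_z,d\rangle$ and $-D^3\phi[e_z,d,d]$, which are $O(Y)$.

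Thus $|L''|\le C$, and $|L'(0)|\le o(1)/\tau+C\tau$ for every $\tau\in(0,1]$. So $L'(0)\to0$. By (2.6) and (2),
$$L'(0)=\frac{\delta'(d)}\delta+\frac{t\,g^{\mathrm T}e_z}{Y}=\frac{\delta'(d)}\delta+O(\sqrt\delta).$$

**(4)** *Near the origin, $\delta^+\le(1-c)\delta$.*

Since $\|d\|_x=\mu\ge\mu_{\min}$, observations (1) and (3) and estimate (5.2) give $\Lambda(d)\gtrsim\delta$. Now use (5.1).

**(5)** *Near the origin, $|d|\le B+C\sqrt\delta$ and $B^+\le B/2+C\sqrt\delta$.*

The first bound follows from $\Pi d=\Pi g-\Pi(x-q)$, observation (2) and (5.4). For the second,
$$B^+=|\Pi^+g|\le|\Pi g|+C(\sqrt\delta+|d|^2)\le C\sqrt\delta+CB^2,$$
and $B\to0$.

Put $R=B+M\sqrt\delta$ with $M$ large. By (4) and (5), there is a neighbourhood of the origin on which
$$|d|\le R,\qquad R^+\le(1-c)R.$$
Moreover $R(x)\to0$ as $x\to0$. By induction, a run starting close enough to the origin remains in this neighbourhood and has total length at most $R(x^0)/c$. It converges to a boundary point, which is as close to the origin as we wish and hence is not optimal.

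For the last assertion, replace $K$ by a non-polyhedral plane section and choose the origin as above. Take $F$ from lemma 5.3, and let $q$ be any nonzero tangent vector. Now $\Pi=0$ and $B=0$, so (1) and (5) follow directly from (5.4). Observations (2)–(4) hold with the constant vector $g=\nabla F$, since $g^{\mathrm T}q\ne0$. The conclusion follows as before. □

### 5.2. Arbitrary barriers

For a general barrier, $\delta Y$ need not have a limit and observation (3) is unavailable. We use very short steps to reach a point from which one longer step must increase $Y$.

*Proof of theorem 1.1(II)*

Pass to the plane section and the linear objective of lemma 5.3. Choose linear coordinates $(s,z)$ in which $F=-s$ and the section is locally $\{z\ge h(s)\}$, with $h(0)=0$ and $h''\ge2\gamma>0$. Lemma 5.2 applies. No point near the origin is optimal.

Put
$$S(x)=-\phi_{sz}(x)/\phi_{zz}(x),\qquad w(x)=(1,S(x)),\qquad u(x)=w(x)/\|w(x)\|_x .$$
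The iteration is $x^+=x+\mu u(x)$. Until the step-sizes are chosen, the constants $c,C$ below do not depend on them.

**(1)** *Local estimates.*

The vector $w$ is orthogonal to $e_z$ in the local inner product. So it has the least local norm among vectors with first coordinate $1$. By (5.2), $\|w\|_x\asymp\delta^{-1/2}$. Differentiating the definition of $S$ gives $DS[v]=-D^3\phi[e_z,w,v]/\phi_{zz}$. Hence the first coordinate $u_s$ of $u$ and the slope $S$ satisfy

$$u_s\asymp\sqrt\delta,\qquad|S-h'(s)|\lesssim\sqrt\delta,\qquad|DS[v]|\lesssim\sqrt\delta\,\|v\|_x . \tag{5.5}$$

For $\mu\le1/2$ and $u=u(x)$, differentiation of $Y$ along the step gives

$$Y(x+\mu u)-Y(x)=u_s\int_0^\mu\phi_{zz}(x+\tau u)\big(S(x+\tau u)-S(x)\big)\,d\tau . \tag{5.6}$$

On this segment $u_s\phi_{zz}\sqrt\delta\asymp Y(x)$. So (5.5) implies

$$|\log Y^+-\log Y|\le C\mu^2. \tag{5.7}$$

**(2)** *Short steps reach a point beyond which the slope increases.*

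From a point $y^0$ near the origin, consider the trial sequence
$$y^{j+1}=y^j+\mu_{\min}u(y^j),$$
for indices up to $L/\mu_{\min}$, where $L$ will be fixed shortly. If $L\mu_{\min}$ is small, (5.7) shows that $\delta(y^j)\asymp\delta(y^0)$, with constants independent of $L$.

Let $D_j=S(y^j)-\gamma s(y^j)$. From (5.5) and $h''\ge2\gamma$,
$$D_j-D_0\ge(c\,j\mu_{\min}-C)\sqrt{\delta(y^0)} .$$
Fix $L>1+C/c$. An index $j_*$ minimizing $D_j$ then satisfies $j_*\mu_{\min}<L-1$. Put $x=y^{j_*}$. Minimality and (5.5) give

$$S(y^{j_*+i})-S(x)\ge c\,i\mu_{\min}\sqrt{\delta(x)}\qquad(0\le i\mu_{\min}\le1). \tag{5.8}$$

**(3)** *One longer step from $x$ increases $Y$.*

Assume $\mu_{\max}\le1/4$. By (2.1), $\|u(x')-u(x)\|_x\le C\|x'-x\|_x$ when $\|x'-x\|_x\le1/2$. For $i\mu_{\min}\le1/4$, induction gives $\|y^{j_*+i}-x\|_x\le2i\mu_{\min}$. Summing the errors in direction, we obtain
$$\|y^{j_*+i}-x-i\mu_{\min}u(x)\|_x\le C(i\mu_{\min})^2 .$$
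For $0\le\tau\le\mu_{\max}$, take $i=\lfloor\tau/\mu_{\min}\rfloor$. Then (5.5) and (5.8) yield
$$S(x+\tau u(x))-S(x)\ge(c\tau-C\tau^2-C\mu_{\min})\sqrt{\delta(x)} .$$
Substitution into (5.6) gives

$$\frac{Y(x+\mu_{\max}u(x))}{Y(x)}\ge1+c\mu_{\max}^2-C\mu_{\max}^3-C\mu_{\min}. \tag{5.9}$$

**(4)** *Construction of the run.*

A *round* consists of the $j_*$ short steps followed by the step of size $\mu_{\max}$. By (5.7), the short steps lower $\log Y$ by at most $CL\mu_{\min}$ in total. Choose $\mu_{\max}\le\bar\mu$ small, and then choose $\mu_{\min}$ much smaller than $\mu_{\max}^2/L$. By (5.9), every round multiplies $Y$ by at least a fixed factor greater than one.

During a round and its trial sequence, $\delta\asymp1/Y(y^0)$ and $s$ changes by at most $CL\,Y(y^0)^{-1/2}$. Over successive rounds these bounds decrease geometrically. Hence, if $x^0$ is close enough to the origin, all rounds and trial sequences stay where the estimates hold. The resulting run has $\delta\to0$, and $s$ increases by $O(\sqrt{\delta(x^0)})$ in total. It therefore jams. □

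## 6. The universal barrier

*Proof of corollary 1.4*

(I) Polyhedra are good by lemma 4.1 and theorem 1.3. For semialgebraic $K$, the sets $(K-x)^\circ$ form a semialgebraic family. The volume in such a family is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [2]. So $\nabla\phi$ is tame, and theorem 1.2 gives the converse.

(II) For an integer $j\ge1$, call $(F,x^0)$ *$j$-admissible* for a convex body $K$ if

- $F(x)=\frac12x^{\mathrm T}Qx+v^{\mathrm T}x$, where $|v|\le j$ and the symmetric matrix $Q$ has all eigenvalues in $[1/j,j]$;
- $K$ contains the ball of radius $1/j$ about $x^0$.

The error $\varepsilon_N=F(x^N)-\min_KF$ is nonincreasing in $N$. It is also continuous in $(K,F,x^0)$. Indeed, the Hessian of the universal barrier is a polynomial in the first two moments of the uniform distribution on $(K-x)^\circ$ [6, lemma 1], and (1.2) has a unique solution.

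Let $\mathscr O_j$ be the set of bodies for which some $N$ gives $\varepsilon_N<1/j$ for all $j$-admissible pairs. If $K_i\to K$, any sequence of $j$-admissible pairs for the $K_i$ has a subsequence converging to one for $K$. Hence $\mathscr O_j$ is open. By (I) and Dini's theorem, it contains every polytope, so it is dense.

Every body in $\bigcap_j\mathscr O_j$ is good, and this intersection is dense by Baire's theorem. The strictly convex bodies with $C^1$ boundary also contain a dense $G_\delta$ set [5], which gives the last assertion. □

## 7. Concluding remark

Among tame convex sets, polyhedrality decides whether a convergence theorem of the form in [16] holds, and the barrier affects only the admissible step-size. Two questions remain. Theorem 1.1(II) uses two step-sizes, and we do not know whether a non-tame barrier on a curved semialgebraic set can make all small constant step-sizes succeed. We also do not know whether, for bounded $K$, the quadratic objective in theorem 1.2 can always be replaced by a linear one without passing to a section.
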